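\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rt}{\widetilde{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{PINN-BO Revisited: A Short Proof of the Regret Bound\\ using Clipped Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PINN-BO minimizes an expensive black-box function with the help of cheap observations of a partial differential equation (PDE). Phan-Trong, Tran, Shilton and Gupta analyzed it by modeling the trained network as a draw from a Gaussian posterior. We give a short, self-contained proof of their regret bound in that model. The PDE terms are controlled by monotonicity of determinants. The Thompson sampling analysis is replaced by a three-line inequality for the clipped error at the optimum. The proof covers exact minimization over a continuous domain, and its constant does not depend on the confidence level. We also show that the posterior-sampling model cannot be dropped: for gradient descent without fresh randomness, the bound is false.
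\end{abstract}

\section{Introduction}

Black-box optimization seeks the minimum of a function that can be reached only through costly and noisy queries. If the function describes a physical system, one often knows a PDE that it satisfies, and data from this equation may be cheap. Phan-Trong et al.\ \cite{pinnbo} formalized this as
\[
\min_{x\in\D} f(x)\quad\text{s.t.}\quad \mathcal N[f](x)=g(x),
\]
where $\D\subset\mathbb R^d$ and $\mathcal N$ is a differential operator. Their algorithm, PINN-BO, fits a physics-informed neural network (PINN) to noisy values $Y_T$ of $f$ and $U_r$ of $g$. In notation recalled below, their main theorem states that with probability at least $1-\delta$ the cumulative regret is
\begin{equation}\label{eq:target}
\begin{split}
R_T=\mathcal O\Big(\sqrt{Td\log BdT}\,\Big[&B\sqrt{\gamma_T-I_0+\log(2/\delta)}\\
&+\Rt\sqrt{\gamma_T}\sqrt{\gamma_T-I(f;Y_T;U_r)-I_0+\log(2/\delta)}\Big]\Big).
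\end{split}
\end{equation}
The original proof inverts a block kernel matrix and derives several pages of determinant and entropy identities. It then quotes the regret analysis of \cite{cg}, which divides the domain into saturated and unsaturated points.

Two observations shorten this. First, under the theorem's hypothesis on the number of PDE points, both subtracted terms in \eqref{eq:target} are bounded by a constant, so they need not be tracked exactly. Second, if $x_t$ minimizes the sampled function $\widetilde f_t$ and $x^*$ minimizes $f$, the error $e_t=f-\widetilde f_t$ satisfies
\begin{equation}\label{eq:basic}
0\le f(x_t)-f(x^*)\le e_t(x_t)-e_t(x^*).
\end{equation}
The variable $e_t(x^*)$ is Gaussian, and its mean is within a constant number of standard deviations of zero. Its negative part is therefore comparable in expectation to its positive part. By \eqref{eq:basic}, that positive part is at most the positive part of $e_t(x_t)$. Hence the error at the queried point alone controls the expected regret.

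The contributions of this paper are as follows.
\begin{itemize}
\item We prove \eqref{eq:target} in the posterior-sampling model of \cite{pinnbo}. No result about bandits is quoted. The concentration tools we import are the Gaussian tail bound and the inequalities of Ville and Azuma--Hoeffding.
\item The proof applies to minimization over all of $\D$, to both exploration scales that appear in \cite{pinnbo}, and to nonlinear $\mathcal N$. It is uniform in $\delta$.
\item We show by examples that \eqref{eq:target} requires the sampling model and must be read as a statement about large $T$.
\end{itemize}

\section{Related Works}

PINNs are due to Raissi et al.\ \cite{raissi}, and their neural tangent kernel (NTK) was derived in \cite{wyp}. In the model of \cite{pinnbo}, PINN-BO is Thompson sampling for this kernel, started from the PDE data.

Frequentist analyses of Thompson sampling rest on anti-concentration of the sample. Agrawal and Goyal \cite{ag} used it through saturated arms, and Chowdhury and Gopalan \cite{cg} extended that argument to kernels, for an algorithm restricted to a grid. Abeille and Lazaric \cite{al} condition on an optimistic sample and use convexity. Hamidi and Bayati \cite{hb} work with optimism in expectation. Recent alternatives use the Gaussian Poincar\'e inequality \cite{paj} or fractional posteriors \cite{roy}.

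The closest argument, and the shortest we know of, is that of Lee and Oh \cite{lo}, who replace conditioning on optimism by Markov's inequality. The last step of our Lemma~\ref{lem:compare} is the same device. Their theorem requires optimism to hold jointly with concentration of the sampled parameter in norm, which is unavailable at infinite width. Its martingale term is also proportional to the confidence radius. We apply the device to the clipped error at one point. This needs no joint event and no parameter vector, and it makes the martingale term $\mathcal O(B\sqrt{T\log(2/\delta)})$, which fits within \eqref{eq:target} for every $\delta$.

The other ingredients are known, and we prove them for completeness. The variance sum bound follows \cite{srinivas}. The self-normalized inequality is from \cite{aps}, with Hilbert space versions in \cite{cg,wwr}. We prove it by mixing one step at a time, in the spirit of \cite{flynn}. The bound on the sample path is Dudley's chaining \cite{dudley}, and Wang et al.\ \cite{wzwn} prove a similar bound for noiseless Thompson sampling.

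\section{The PINN-BO Method}\label{sec:method}

Let $h(x;\theta)$ be the network and $\theta_0$ its initialization. The analysis sees the network only through the features
\[
\phi(x)=\nabla_\theta h(x;\theta_0),\qquad \omega(x)=\nabla_\theta\mathcal N[h](x;\theta_0).
\]
We treat these as fixed maps into $\mathcal H=\mathbb R^p$ or, at infinite width, into a separable Hilbert space $\mathcal H$. We use matrix notation in both cases and write $\|v\|_W^2=v^\top Wv$. All determinants on $\mathcal H$ are of finite-rank perturbations of the identity.

The data are $u_j=g(z_j)+\eta_j$ for $j\le N_r$ and $y_i=f(x_i)+\epsilon_i$ for $i\le t$, collected in vectors $U_r$ and $Y_t$. Let $\Omega_r$ and $\Phi_t$ have rows $\omega(z_j)^\top$ and $\phi(x_i)^\top$. For regularizers $\lambda_1,\lambda_2>0$, put
\[
A_t=\mathbf I+\lambda_1^{-1}\Phi_t^\top\Phi_t,\qquad V_t=A_t+\lambda_2^{-1}\Omega_r^\top\Omega_r .
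\]

The model of \cite{pinnbo} gives $(f,g)$ the centered Gaussian prior with features $(\nu\phi,\nu\omega)$, and uses noise variances $\nu^2\lambda_1$ and $\nu^2\lambda_2$. Stack $\Phi_t$ over $\Omega_r$ to form $\xi$, and let $\Lambda=\operatorname{diag}(\lambda_1\mathbf I,\lambda_2\mathbf I)$ and $\widehat K=\xi\xi^\top+\Lambda$. By Gaussian conditioning, the posterior of $f$ has mean $\mu_t$ and covariance $\nu^2k_t$, where
\begin{align}
\mu_t(x)&=\phi(x)^\top\xi^\top\widehat K^{-1}\begin{bmatrix}Y_t\\U_r\end{bmatrix}
=\phi(x)^\top V_t^{-1}\big(\lambda_1^{-1}\Phi_t^\top Y_t+\lambda_2^{-1}\Omega_r^\top U_r\big),\label{eq:mean}\\
k_t(x,x')&=\phi(x)^\top(\mathbf I-\xi^\top\widehat K^{-1}\xi)\phi(x')=\phi(x)^\top V_t^{-1}\phi(x').\label{eq:cov}
\end{align}
The second forms hold because $V_t=\mathbf I+\xi^\top\Lambda^{-1}\xi$ satisfies $V_t\xi^\top=\xi^\top\Lambda^{-1}\widehat K$, so that $\xi^\top\widehat K^{-1}=V_t^{-1}\xi^\top\Lambda^{-1}$. Write $\sigma_t^2(x)=k_t(x,x)$.

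Information is computed in this model with the points held fixed. Thus $I(f;Y_t)=\frac12\log\det A_t$, and the \emph{maximum information gain} $\gamma_t$ is its supremum over $x_1,\dots,x_t\in\D$. The \emph{interaction information} is
\[
J_t=I(f;Y_t;U_r)=I(f;Y_t)-I(f;Y_t\mid U_r).
\]
With noise levels $R_1,R_2>0$ and norm bound $B>0$ as in Section~\ref{sec:theory}, the exploration scale is
\[
\nu_t=b+\Rt\sqrt{2\gamma_t-2J_t+\log(1/\delta)},\qquad
\Rt=\sqrt{(R_1/\lambda_1)^2+(R_2/\lambda_2)^2}.
\]
The pseudocode in \cite{pinnbo} has $b=0$, whereas the final calculation there uses $b=B$. We allow any $b\in[0,B]$.

\begin{algorithm}[ht]
\caption{PINN-BO in the posterior-sampling model}\label{alg}
\begin{algorithmic}[1]
\State Collect the PDE data $(z_j,u_j)_{j\le N_r}$.
\For{$t=1,\dots,T$}
\State Given the past, draw a continuous path $G_t\sim\mathrm{GP}(0,k_{t-1})$. Set $\widetilde f_t=\mu_{t-1}+\nu_{t-1}G_t$.
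\State Query $x_t\in\argmin_{x\in\D}\widetilde f_t(x)$, breaking ties measurably, and observe $y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Scope]\label{rem:scope}
The analysis in \cite{pinnbo} identifies the trained network with $\widetilde f_t$ and makes no further use of gradient descent. We take this identification as the definition of the algorithm. For the unperturbed training in their pseudocode, both the identification and the theorem fail (Section~\ref{sec:fresh}). It is exact for the linearized network $\phi^\top v$, $v\in\mathbb R^p$, under the usual randomized training \cite{osband,dai}. Indeed, draw fresh standard Gaussian vectors $\zeta_0,\zeta_1$ and minimize
\[
\|v-\nu_t\zeta_0\|^2+\Big\|\Lambda^{-1/2}\Big(\begin{bmatrix}Y_t\\U_r\end{bmatrix}-\xi v\Big)+\nu_t\zeta_1\Big\|^2 .
\]
The minimizer is the coefficient vector in \eqref{eq:mean} plus $\nu_tV_t^{-1}(\zeta_0+\xi^\top\Lambda^{-1/2}\zeta_1)$, which has covariance $\nu_t^2V_t^{-1}$.
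\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

Fix a minimizer $x^*$ of $f$. Since we minimize, the regret is $r_t=f(x_t)-f(x^*)$, and $R_T=\sum_{t\le T}r_t$. We give the definitions and assumptions, then four lemmas, then the theorem. Complete proofs are in Appendix~\ref{app}.

\begin{definition}
The NTK blocks are $K_{uu}=\Phi_T\Phi_T^\top$, $K_{ur}=K_{ru}^\top=\Phi_T\Omega_r^\top$ and $K_{rr}=\Omega_r\Omega_r^\top$. Set
\[
I_0=\frac12\log\frac{\det(K_{rr}+\lambda_2\mathbf I)}{\det(K_{rr}+\lambda_2\mathbf I-K_{ru}K_{uu}^{-1}K_{ur})},
\]
using the pseudoinverse if $K_{uu}$ is singular.
\end{definition}

\begin{assumption}\label{as:noise}
For all $s\in\mathbb R$, we have $\E[e^{s\epsilon_t}\mid x_{1:t},\epsilon_{1:t-1}]\le e^{s^2R_1^2/2}$ and $\E[e^{s\eta_j}\mid z_{1:j},\eta_{1:j-1}]\le e^{s^2R_2^2/2}$.
\end{assumption}

\begin{assumption}\label{as:rkhs}
The function $f$ has norm at most $B$ in the reproducing kernel Hilbert space of the NTK. Equivalently, $f=\phi^\top w$ with $\|w\|\le B$. Also, $\|\omega(\cdot)\|\le L$ and $g$ is bounded.
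\end{assumption}

\begin{assumption}\label{as:lip}
The domain is compact and is scaled so that $\D\subset[0,1]^d$. For some $C_{\rm lip}>0$ we have $\|\phi(x)-\phi(x')\|\le C_{\rm lip}\|x-x'\|_1$. We write $\kappa=\max_\D\|\phi\|$ and exclude the trivial case $\kappa=0$.
\end{assumption}

Assumption~\ref{as:lip} is the regularity used in the discretization step of \cite{pinnbo}. At infinite width it also ensures that $G_t$ has a continuous version \cite{dudley}.

\begin{definition}\label{def:t0}
Let
\[
P=\frac{N_rL^2}{2\lambda_2},\qquad M=\frac{N_rL}{\lambda_2}\sup_{z\in\D}|g(z)-\omega(z)^\top w|,
\]
and let $t_0$ be the least $t$ with $\gamma_t\ge 4P+2+(B+M-b)^2/\Rt^2$.
\end{definition}

\begin{remark}\label{rem:t0}
Repeating one point shows that $\gamma_t\ge\frac12\log(1+t\kappa^2/\lambda_1)$, so $t_0$ is finite. The theorem of \cite{pinnbo} takes $N_r=c_r(1+\rho_{\min}(K_{uu})/\lambda_1)/L^2$, where $c_r$ is a constant and $\rho_{\min}$ is the least eigenvalue. Since $\rho_{\min}(K_{uu})\le\kappa^2$, this implies
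\begin{equation}\label{eq:Nr}
N_rL^2\le c_r(1+\kappa^2/\lambda_1),
\end{equation}
which is all we use. Under \eqref{eq:Nr}, the numbers $P$, $M$ and $t_0$ are bounded independently of $T$ and $\delta$. This remains true for the choice $\lambda_1=1+1/T$ made in \cite{pinnbo}. For linear $\mathcal N$, the case treated in the original proof, $g=\omega^\top w$ and $M=0$.
\end{remark}

Assumptions~\ref{as:noise}--\ref{as:lip} are in force from now on. The first lemma contains everything we need about information.

\begin{lemma}\label{lem:info}
The quantities $J_t$, $I_0$ and $\frac12\log\det V_0$ all lie in $[0,P]$. Moreover,
\[
\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le2(\lambda_1+\kappa^2)(\gamma_T-J_T).
\]
\end{lemma}

The next two lemmas bound the two parts of the error $e_t=(f-\mu_{t-1})-\nu_{t-1}G_t$.

\begin{lemma}\label{lem:conf}
Let $a=1+2\sqrt{\lambda_1+\lambda_2}$. With probability at least $1-\delta/2$,
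\[
|f(x)-\mu_t(x)|\le a\,\nu_t\,\sigma_t(x)\qquad\text{for all }x\in\D\text{ and }t\ge t_0 .
\]
\end{lemma}

\begin{lemma}\label{lem:path}
Let $n=2T\lceil dC_{\rm lip}\rceil$ and $c=8\sqrt{d\log n}$. Given the history before round $t$, with probability at least $1-1/T$,
\[
-G_t(x)\le c\max\{\sigma_{t-1}(x),T^{-1/2}\}\qquad\text{for all }x\in\D .
\]
\end{lemma}

The last lemma replaces the analysis of saturated points. It places no restriction on the dependence between its variables.

\begin{lemma}\label{lem:compare}
For $\Delta>0$, let $\psi(u)=\min\{\max\{u,0\},\Delta\}$. Let $X$ be Gaussian with standard deviation $s\ge0$ and $|\E X|\le as$. If random variables $r,Y$ satisfy $0\le r\le\min\{\Delta,Y-X\}$, then
\[
\E r\le K\,\E\psi(Y),\qquad\text{where } K=1+\frac{a+1}{\PP(Z\ge a+1)}\text{ and }Z\sim N(0,1).
\]
\end{lemma}

\begin{theorem}\label{thm}
Let $\delta\in(0,1)$, $\ell=\log(2/\delta)$ and $T\ge2$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
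\begin{equation}\label{eq:all}
R_T\le 2\kappa Bt_0+CB\sqrt{T\ell}+C\sqrt{Td\log dT}\,\big(b+\Rt\sqrt{\gamma_T+\ell}\big)\sqrt{1+\gamma_T-J_T}.
\end{equation}
If $T\ge\max\{t_0^2,B^{-2}\}$, then on the same event
\begin{equation}\label{eq:final}
R_T\le C'\sqrt{Td\log BdT}\,\Big[B\sqrt{\gamma_T-I_0+\ell}+\Rt\sqrt{\gamma_T}\sqrt{\gamma_T-I(f;Y_T;U_r)-I_0+\ell}\Big].
\end{equation}
The constants $C,C'$ depend only on upper bounds for $\kappa$, $C_{\rm lip}$, $\lambda_1$ and $\lambda_2$. In particular, \eqref{eq:target} holds whenever $N_r$ satisfies \eqref{eq:Nr}.
\end{theorem}

\begin{remark}
Under \eqref{eq:Nr}, $J_T$ and $I_0$ stay bounded while $\gamma_T\to\infty$. So \eqref{eq:target} has the same order in $T$ as the bound of \cite{cg} without PDE data.
\end{remark}

\section{Limits of the Statement}

\subsection{Training without fresh randomness}\label{sec:fresh}

Suppose the pseudocode of \cite{pinnbo} is run literally. The network is initialized once, queried at its minimizer, and trained by gradient descent on the squared residuals of the data and the PDE. Take $\D=[0,1]$, $f(x)=-x$, $\mathcal N=d^2/dx^2$, $g=0$, and the two-layer ReLU network of that paper,
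\[
h(x;\theta)=m^{-1/2}\sum_{i=1}^m\beta_i\max\{\alpha_ix,0\}=x\,h(1;\theta).
\]
Its NTK is a multiple of $xx'$ and $\omega=0$. Hence $\gamma_T=\mathcal O(\log T)$ and $J_T=I_0=0$. With standard Gaussian weights, $h(1;\theta_0)>0$ with probability $(1-2^{-m})/2\ge1/4$, and then $x_1=0$. Both $h(0;\theta)$ and $\mathcal N[h]$ vanish for every $\theta$, so the loss is constant and the parameters never move. Every query is $0$, and $R_T=T$. This contradicts \eqref{eq:target} for $\delta<1/4$, at every width.

\subsection{Short horizons}

Some lower bound on $T$ is needed for \eqref{eq:final} to make sense. If $\phi\equiv\omega\equiv1$ and $T=\lambda_1=\lambda_2=1$, then $\gamma_1=\frac12\log2$ and $I_0=\frac12\log(1+N_r)$. The radicands containing $I_0$ are negative when $c_r$ is large.

For $b=0$ the threshold must also depend on $\Rt$, as $t_0$ does. Take $\D=[0,1]$, $\phi(x)=(1-x,x)$, $f(x)=-1-x$, $\mathcal N=d^2/dx^2$, $\lambda_1=\lambda_2=1$ and zero noise. Sampled functions are affine, and $x_1=0$ with probability $1/2$. As long as only $0$ has been queried, $\mu_t(0)\le-1/2$ and $\mu_t(1)=0$ for $t\ge1$. So for any fixed $T$ and $\delta$, we have $\PP(R_T=T)\to1/2$ as $\Rt\to0$.

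\section{Conclusion}

In the posterior-sampling model, the regret bound of PINN-BO follows from three standard estimates and one scalar inequality, joined by a single martingale. The PDE enters only through the two constants $P$ and $M$. Showing that PDE data improve the order of the regret would require more PDE points than \eqref{eq:Nr} permits.

\begin{thebibliography}{99}
\bibitem{pinnbo} D. Phan-Trong, H. T. Tran, A. Shilton and S. Gupta. PINN-BO: A black-box optimization algorithm using physics-informed neural networks. ECML PKDD, 2024. We refer to the version arXiv:2402.03243.
\bibitem{cg} S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.
\bibitem{raissi} M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.} 378, 2019.
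\bibitem{wyp} S. Wang, X. Yu and P. Perdikaris. When and why PINNs fail to train: A neural tangent kernel perspective. \emph{J. Comput. Phys.} 449, 2022.
\bibitem{ag} S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
\bibitem{al} M. Abeille and A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
\bibitem{hb} N. Hamidi and M. Bayati. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152, 2020.
\bibitem{paj} T. Perneczky, M. Abeille and D. Janz. Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431, 2026.
\bibitem{roy} S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati and B. K. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.
\bibitem{lo} H. Lee and M. Oh. Improved regret of linear ensemble sampling. arXiv:2411.03932, 2024.
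\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{wwr} J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. arXiv:2307.07539, 2023.
\bibitem{flynn} H. Flynn, D. Reeb, M. Kandemir and J. Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. NeurIPS, 2023.
\bibitem{dudley} R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1, 1967.
\bibitem{wzwn} H. Wang, Y. Zheng, S. Wang and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.
\bibitem{osband} I. Osband, J. Aslanides and A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.
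\bibitem{dai} Z. Dai, Y. Shu, B. K. H. Low and P. Jaillet. Sample-then-optimize batch neural Thompson sampling. arXiv:2210.06850, 2022.
\end{thebibliography}

\appendix
\section{Proofs of Theoretical Results}\label{app}

We use three classical inequalities. Here $u\ge0$ and $\alpha\in(0,1)$.
\begin{itemize}
\item \emph{Gaussian tail.} If $Z\sim N(0,1)$, then $\PP(Z>u)\le e^{-u^2/2}$.
\item \emph{Ville.} A nonnegative supermartingale started at $1$ ever exceeds $1/\alpha$ with probability at most $\alpha$.
\item \emph{Azuma--Hoeffding.} Consider at most $T$ adapted variables, each with nonpositive conditional mean and absolute value at most $u$. Their sum exceeds $u\sqrt{2T\log(1/\alpha)}$ with probability at most $\alpha$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:info}}

In the Gaussian model, $y_i$ has variance $\nu^2(\lambda_1+\sigma_{i-1}^2(x_i))$ given the earlier data, and variance $\nu^2\lambda_1$ if $f$ is given as well. The chain rule and the identity $\det(W+vv^\top)=(1+\|v\|^2_{W^{-1}})\det W$ yield
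\begin{equation}\label{eq:chain}
I(f;Y_t\mid U_r)=\frac12\sum_{i\le t}\log\Big(1+\lambda_1^{-1}\|\phi(x_i)\|^2_{V_{i-1}^{-1}}\Big)=\frac12\log\frac{\det V_t}{\det V_0}.
\end{equation}
The same formulas with $A$ in place of $V$ give $I(f;Y_t)$. Since $V_i\succeq A_i$, comparing the sums gives $J_t\ge0$, and comparing the determinants gives
\[
J_t\le\tfrac12\log\det V_0=\tfrac12\log\det(\mathbf I+K_{rr}/\lambda_2)\le\tr(K_{rr})/(2\lambda_2)\le P .
\]
Next, $K_{ru}K_{uu}^{-1}K_{ur}=\Omega_r\Pi\Omega_r^\top$, where $\Pi=\Phi_T^\top K_{uu}^{-1}\Phi_T$ is an orthogonal projection. Hence $0\preceq K_{ru}K_{uu}^{-1}K_{ur}\preceq K_{rr}$, and so $0\le I_0\le\frac12\log\det(\mathbf I+K_{rr}/\lambda_2)\le P$.

Finally, $\log(1+u)\ge u/(1+u)$ gives $\sigma^2\le(\lambda_1+\kappa^2)\log(1+\sigma^2/\lambda_1)$ for $0\le\sigma\le\kappa$. Sum this over $\sigma=\sigma_{t-1}(x_t)$, and use \eqref{eq:chain} together with $I(f;Y_T\mid U_r)\le\gamma_T-J_T$. \qed

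\subsection{Proof of Lemma \ref{lem:conf}}

We first prove the self-normalized inequality of \cite{aps}, in any dimension.

\begin{lemma}\label{lem:sn}
With respect to some filtration, let $v_i\in\mathcal H$ be predictable, and let $\zeta_i\in\mathbb R$ be adapted and conditionally $1$-sub-Gaussian. Put $S_t=\sum_{i\le t}\zeta_iv_i$ and $W_t=\mathbf I+\sum_{i\le t}v_iv_i^\top$. With probability at least $1-\alpha$,
\[
Q_t:=\|S_t\|^2_{W_t^{-1}}\le\log\det W_t+2\log(1/\alpha)\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Let $q=v_t^\top W_{t-1}^{-1}v_t$ and $m=v_t^\top W_{t-1}^{-1}S_{t-1}$. Then $\det W_t=(1+q)\det W_{t-1}$, and the Sherman--Morrison formula gives
\[
Q_t-Q_{t-1}=2m\zeta_t+q\zeta_t^2-\frac{(m+q\zeta_t)^2}{1+q}=\zeta_t^2-\frac{(\zeta_t-m)^2}{1+q}.
\]
Thus $F_t=e^{Q_t/2}/\sqrt{\det W_t}$ satisfies, by a Gaussian integral,
\[
\frac{F_t}{F_{t-1}}=e^{\zeta_t^2/2}\,\E_{s\sim N(m,q)}\,e^{-(s-\zeta_t)^2/2}=\E_{s\sim N(m,q)}\,e^{s\zeta_t-s^2/2}.
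\]
Since $m$ and $q$ are predictable, the right side has conditional mean at most $1$. Apply Ville's inequality to $F_t$.
\end{proof}

Substitute $y_i=\phi(x_i)^\top w+\epsilon_i$ and $u_j=g(z_j)+\eta_j$ into \eqref{eq:mean}. This gives
\begin{equation}\label{eq:err}
\mu_t(x)-f(x)=\phi(x)^\top V_t^{-1}\big(v-w+\lambda_1^{-1}\Phi_t^\top\epsilon+\lambda_2^{-1}\Omega_r^\top\eta\big),
\end{equation}
where $v=\lambda_2^{-1}\sum_j\big(g(z_j)-\omega(z_j)^\top w\big)\omega(z_j)$ has norm at most $M$.

Apply Lemma~\ref{lem:sn} twice with $\alpha=\delta/4$. The pairs $(\phi(x_i)/\sqrt{\lambda_1},\epsilon_i/R_1)$ give $W_t=A_t$, and the pairs $(\omega(z_j)/\sqrt{\lambda_2},\eta_j/R_2)$ give $W_{N_r}=V_0$. The matrix $V_t$ dominates each of $\mathbf I$, $A_t$ and $V_0$. So Cauchy--Schwarz in \eqref{eq:err} shows that, with probability at least $1-\delta/2$, for all $x$ and $t$,
\[
|\mu_t(x)-f(x)|\le\sigma_t(x)\Big(B+M+\frac{R_1}{\sqrt{\lambda_1}}\sqrt{2\gamma_t+2\log\tfrac4\delta}+\frac{R_2}{\sqrt{\lambda_2}}\sqrt{2P+2\log\tfrac4\delta}\Big).
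\]
Let $t\ge t_0$ and $\tau=\sqrt{\gamma_t+\log(1/\delta)}$. Since $\gamma_t\ge\max\{P,\log4\}$, both radicals involving $\delta$ are at most $2\tau$. Also $R_1/\sqrt{\lambda_1}+R_2/\sqrt{\lambda_2}\le\sqrt{\lambda_1+\lambda_2}\,\Rt$. Since $J_t\le P\le\gamma_t/4$, Definition~\ref{def:t0} gives $\nu_t\ge b+\Rt\tau\ge B+M$. The bracket is therefore at most $\nu_t+2\sqrt{\lambda_1+\lambda_2}\,\nu_t=a\nu_t$. \qed

\subsection{Proof of Lemma \ref{lem:path}}

Condition on the history and let $H(x)=-G_t(x)/\max\{\sigma_{t-1}(x),T^{-1/2}\}$. As an element of $L^2$, $H(x)$ is the projection of $-\sqrt T\,G_t(x)$ onto the unit ball. This projection is $1$-Lipschitz, so \eqref{eq:cov} and $V_{t-1}\succeq\mathbf I$ give
\[
\|H(x)\|_{L^2}\le1,\qquad\|H(x)-H(x')\|_{L^2}\le\sqrt T\,C_{\rm lip}\|x-x'\|_1 .
\]
For $j\ge1$, take nested partitions of $[0,1]^d$ into $n^{jd}$ cubes of side $n^{-j}$. Choose a point of $\D$ in each cube that meets $\D$. Let $H_j(x)$ be the value of $H$ at the point chosen in the level-$j$ cube of $x$, and let $H_0=0$.

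As $x$ varies, $H_j(x)-H_{j-1}(x)$ ranges over at most $n^{jd}$ centered Gaussian variables. Each has standard deviation at most $2^{1-j}$. This is clear for $j=1$, and for $j\ge2$ it follows from $\sqrt T\,C_{\rm lip}d\,n^{1-j}\le n^{2-j}/2$. By the Gaussian tail bound, outside an event of probability at most $\sum_{j\ge1}n^{jd}n^{-2jd}\le1/(n-1)\le1/T$, every such increment is at most $2^{1-j}\cdot2\sqrt{jd\log n}$. Continuity gives $H_j(x)\to H(x)$, and hence
\[
H(x)\le4\sqrt{d\log n}\sum_{j\ge1}j2^{-j}=c\qquad\text{for all }x\in\D.
\]
This is the claim. \qed

\subsection{Proof of Lemma \ref{lem:compare}}

The function $\psi$ is nonnegative, nondecreasing and subadditive. Also $Y\ge X$, because $r\ge0$. Therefore
\begin{align*}
r&=\psi(r)\le\psi(Y)+\psi(-X),\\
\E\psi(-X)&\le\min\{\E|X|,\Delta\}\le(a+1)\psi(s),\\
\E\psi(Y)&\ge\PP(X\ge s)\,\psi(s)\ge\PP(Z\ge a+1)\,\psi(s).
\end{align*}
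Take expectations in the first line and eliminate $\psi(s)$ between the other two. \qed

\subsection{Proof of Theorem \ref{thm}}

Take $\Delta=2\kappa B$, so that $0\le r_t\le\Delta$. Write $\E_t$ for expectation given the history before round $t$. For $t_0<t\le T$, let $\mathcal E_t$ be the event that $|f-\mu_{t-1}|\le a\nu_{t-1}\sigma_{t-1}$ on $\D$. This event is determined by that history. Put
\[
s_t=(a+c)\,\nu_{t-1}\max\{\sigma_{t-1}(x_t),T^{-1/2}\}.
\]

\paragraph{One round.}
Suppose $\mathcal E_t$ holds. By \eqref{eq:basic}, Lemma~\ref{lem:compare} applies conditionally with $X=e_t(x^*)$, $Y=e_t(x_t)$ and $s=\nu_{t-1}\sigma_{t-1}(x^*)$. By Lemma~\ref{lem:path}, $e_t(x_t)\le s_t$ except with conditional probability at most $1/T$. Hence
\[
\E_tr_t\le K\,\E_t\psi(e_t(x_t))\le K\,\E_t\psi(s_t)+K\Delta/T .
\]

\paragraph{Summation.}
The variables $\mathbf 1_{\mathcal E_t}\big(r_t-K\psi(s_t)-K\Delta/T\big)$ thus have nonpositive conditional mean, and their absolute value is at most $2K\Delta$. Apply Azuma--Hoeffding with $\alpha=\delta/2$. By Lemma~\ref{lem:conf}, all the events $\mathcal E_t$ hold together with probability at least $1-\delta/2$. So with probability at least $1-\delta$,
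\[
R_T\le\Delta t_0+K\Delta+2K\Delta\sqrt{2T\ell}+K\sum_{t_0<t\le T}s_t .
\]
Since $J_{t-1}\ge0$ and $\gamma_{t-1}\le\gamma_T$, Cauchy--Schwarz and Lemma~\ref{lem:info} give
\[
\sum_{t_0<t\le T}s_t\le(a+c)\big(b+\Rt\sqrt{2\gamma_T+\ell}\big)\sqrt{T\big(1+2(\lambda_1+\kappa^2)(\gamma_T-J_T)\big)} .
\]
As $a+c=\mathcal O(\sqrt{d\log dT})$ and $\ell\ge\log2$, this proves \eqref{eq:all}.

\paragraph{The stated form.}
Let $T\ge\max\{t_0^2,B^{-2}\}$. Then $t_0\le\sqrt T$, $\log dT\le2\log BdT$ and $\gamma_T\ge4P+2$. Since $b\le B$ and $1+\gamma_T-J_T\le2\gamma_T$, the right side of \eqref{eq:all} is at most a constant times
\[
\sqrt{Td\log BdT}\,\big(B+\Rt\sqrt{\gamma_T}\big)\sqrt{\gamma_T+\ell}.
\]
By Lemma~\ref{lem:info}, $J_T+I_0\le2P\le\gamma_T/2$ and $J_T\ge0$. Therefore
\[
\gamma_T+\ell\le2(\gamma_T-J_T-I_0+\ell)\le2(\gamma_T-I_0+\ell),
\]
which gives \eqref{eq:final}. Under \eqref{eq:Nr}, the threshold on $T$ is bounded independently of $T$ and $\delta$ by Remark~\ref{rem:t0}, and \eqref{eq:target} follows. \qed

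\end{document}
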